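# Higher Order Derivatives in Barren Plateaus, One Derivative at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network has a barren plateau when the variance of its gradient is exponentially small in the number of qubits $n$. Cerezo and Coles proved that the Hessian and the higher order derivatives of the cost are then exponentially small as well. Their proof expands each derivative over many shifted parameter values and takes a union bound. Here we give a proof that needs no expansion. Every derivative of the cost obeys the same parameter shift rule as the cost itself, so differentiating once more cannot increase the mean square. Markov's inequality then gives the result. The argument also replaces the prefactor of Cerezo and Coles, which is exponential in the order, by the optimal constant $1$. Hence the suppression holds at every order, not only at orders in $\mathcal O(\log n)$.

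## I. Introduction

Quantum neural networks and variational quantum algorithms are trained by adjusting the angles $\boldsymbol\theta$ of a circuit so as to lower a cost $C(\boldsymbol\theta)$. Since the cost is estimated from finitely many measurements, its derivatives are useful only if they are not too small. In a barren plateau the gradient is exponentially small at most points. Known causes include deep random circuits [1], global observables [2], and noise [3].

Huembeli and Dauphin [4] suggested that the Hessian might guide an optimizer out of such a landscape. Cerezo and Coles [5] showed that higher derivatives are suppressed along with the gradient. In the notation defined below, their main result (Proposition 2 of Ref. [5]) is

$$
\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\leq \frac{2^{|\boldsymbol\alpha|}\,\mathrm{Var}_{\boldsymbol\theta}[\partial_iC]}{c^2}. \tag{1}
$$

To prove it, they write $D^{i,\boldsymbol\alpha}C$ as a weighted sum of up to $2^{|\boldsymbol\alpha|}$ shifted first derivatives, with weights read from a modified Pascal triangle. They then apply Chebyshev's inequality to each term and take a union bound. A final asymptotic estimate absorbs the prefactor when $|\boldsymbol\alpha|\in\mathcal O(\log n)$. More recently, Huang and Wang [6] bounded the variance of the Hessian by expanding it in shifted costs and estimating the covariance of each pair of terms.

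In this work we prove (1), without the prefactor, by removing one derivative at a time. Each step uses only that $(u-v)^2\leq 2u^2+2v^2$. For the cost itself this step is known [7], and it is a case of Bernstein's classical inequality (see Sec. V). Our observation is that it applies unchanged to every derivative of the cost, and so replaces the whole expansion. We present the result as two propositions and two corollaries, each of which implies the statement with the same number in Ref. [5].

## II. Preliminaries

We begin by recalling the setting of Ref. [5].

### A. Cost function

Given $n$-qubit states $\rho_x$, observables $O_x$, and a parameterized circuit $V(\boldsymbol\theta)$, the cost is

$$
C(\boldsymbol\theta)=\sum_{x=1}^N \mathrm{Tr}\big[O_xV(\boldsymbol\theta)\rho_xV^\dagger(\boldsymbol\theta)\big]. \tag{2}
$$

Each angle $\theta_j$ enters through one gate $e^{-i\theta_j\sigma_j/2}$, where $\sigma_j$ is Hermitian and $\sigma_j^2=I$. Thus $C$ is smooth, and the derivatives $\partial_j=\partial/\partial\theta_j$ can be taken in any order.

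### B. Parameter shift rule

Let $\boldsymbol e_j$ be the $j$th coordinate vector. The parameter shift rule [8, 9] states that, for all $\boldsymbol\theta$,

$$
\partial_jC(\boldsymbol\theta)=\frac{C(\boldsymbol\theta+\frac\pi2\boldsymbol e_j)-C(\boldsymbol\theta-\frac\pi2\boldsymbol e_j)}{2}. \tag{3}
$$

To check it, write the gate as $\cos(\theta_j/2)I-i\sin(\theta_j/2)\sigma_j$. With the other angles fixed, $C$ is then a linear combination of $1$, $\cos\theta_j$ and $\sin\theta_j$, and each of these satisfies (3).

Our proofs use only smoothness, $2\pi$-periodicity and (3). They therefore apply to any cost with these properties, whether or not the circuit is noisy.

### C. Barren plateaus

We write $\langle\cdot\rangle$ for the average over the random angles, which are taken modulo $2\pi$. Throughout, we assume that shifting an angle by $\pi/2$ does not change averages:

$$
\big\langle g(\boldsymbol\theta\pm\tfrac\pi2\boldsymbol e_j)\big\rangle=\big\langle g(\boldsymbol\theta)\big\rangle \tag{4}
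$$

for every $j$ and every continuous function $g$ of the angles. This holds, for example, for independent uniform angles. The same assumption is invoked within the proofs of both propositions of Ref. [5], and the Appendix shows that (1) can fail without it.

The cost has a barren plateau if, for every $i$, we have $\langle\partial_iC\rangle=0$ and

$$
\mathrm{Var}_{\boldsymbol\theta}[\partial_iC]\leq F(n),\qquad F(n)\in\mathcal O(1/b^n), \tag{5}
$$

for a constant $b>1$.

## III. Hessian matrix elements

The entry $H_{ij}=\partial_j\partial_iC$ of the Hessian is one derivative away from the gradient. We state the effect of that derivative in a form that can be reused.

**Proposition 1.** *Suppose that (3) and (4) hold, and let $f$ be a partial derivative of $C$ of any order. Then, for every $j$,*

$$
\langle(\partial_jf)^2\rangle\leq\langle f^2\rangle. \tag{6}
$$

*In particular, if $\langle\partial_iC\rangle=0$, then for every $c>0$,*

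$$
\Pr\big(|H_{ij}|\geq c\big)\leq\frac{\mathrm{Var}_{\boldsymbol\theta}[\partial_iC]}{c^2}. \tag{7}
$$

*Proof.* Put $f_\pm(\boldsymbol\theta)=f(\boldsymbol\theta\pm\frac\pi2\boldsymbol e_j)$. Differentiating both sides of (3) gives $\partial_jf=(f_+-f_-)/2$. Hence

$$
\langle(\partial_jf)^2\rangle=\frac{\langle(f_+-f_-)^2\rangle}{4}\leq\frac{\langle f_+^2\rangle+\langle f_-^2\rangle}{2}=\langle f^2\rangle, \tag{8}
$$

where the last equality is (4). For (7), take $f=\partial_iC$ and apply Markov's inequality $\Pr(|X|\geq c)\leq\langle X^2\rangle/c^2$ to $X=H_{ij}$. ∎

Inserting (5) into (7) gives the following.

**Corollary 1.** *If (3) and (4) hold and the cost has a barren plateau, then $\Pr(|H_{ij}|\geq c)\leq F(n)/c^2$ for all $i$, $j$ and $c>0$.*

## IV. Higher order partial derivatives

Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$ be any tuple of indices, with repetitions allowed. We write $|\boldsymbol\alpha|=k$ and

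$$
D^{i,\boldsymbol\alpha}C=\partial_{\alpha_1}\cdots\partial_{\alpha_k}\partial_iC.
$$

**Proposition 2.** *Suppose that (3) and (4) hold and that $\langle\partial_iC\rangle=0$. Then, for every $\boldsymbol\alpha$ and every $c>0$,*

$$
\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\leq\frac{\mathrm{Var}_{\boldsymbol\theta}[\partial_iC]}{c^2}. \tag{9}
$$

*Proof.* Apply Markov's inequality, and then use (6) to remove $\partial_{\alpha_1},\dots,\partial_{\alpha_k}$ in turn:

$$
c^2\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\leq\big\langle(D^{i,\boldsymbol\alpha}C)^2\big\rangle\leq\big\langle(\partial_iC)^2\big\rangle=\mathrm{Var}_{\boldsymbol\theta}[\partial_iC]. \tag{10}
$$

∎

Since $2^{|\boldsymbol\alpha|}\geq1$, this proves (1). There is no prefactor to absorb, so the next statement follows by inserting (5) into (9).

**Corollary 2.** *If (3) and (4) hold and the cost has a barren plateau, then for all $i$, $\boldsymbol\alpha$ and $c>0$,*

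$$
\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\leq\frac{F(n)}{c^2}, \tag{11}
$$

*with the same $F(n)\in\mathcal O(1/b^n)$ as in (5). The order $|\boldsymbol\alpha|$ may depend on $n$ in any way.*

The constant in (9) is optimal at every order. To see this, apply $e^{-i\theta_jY/2}$ to the $j$th qubit of $|0\rangle^{\otimes n}$ for each $j$, and measure $Z^{\otimes n}$. The cost is

$$
C(\boldsymbol\theta)=\prod_{j=1}^n\cos\theta_j. \tag{12}
$$

Up to sign, each partial derivative is a product with one factor $\cos\theta_j$ or $\sin\theta_j$ for every $j$. Draw the angles independently and uniformly from $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, so that (4) holds. Each derivative then has mean zero, has modulus one with probability $2^{-n}$, and vanishes otherwise. At $c=1$, both sides of (9) equal $2^{-n}$.

## V. Discussion

We have shown that the mean square of a derivative of the cost cannot grow under further differentiation. The theorem of Cerezo and Coles follows from this fact and one use of Markov's inequality. The proof never writes a formula for a higher derivative, so there are no weights to compute and repeated indices need no separate treatment. The factor $2^{|\boldsymbol\alpha|}$ in (1) came from the union bound, and it disappears with it. Explicit shift formulas [5, 10] remain useful for evaluating derivatives on hardware, but they are not needed for bounding them.

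The ingredients of the proof are not new. The idea of combining (3) with (4) to control higher derivatives is from Ref. [5]. Arrasmith, Holmes, Cerezo and Coles [11] used the shift rule to bound the variance of the gradient by that of cost differences. Letcher, Woerner and Zoufal [7] obtained (6) from the shift rule when $f$ is a Pauli term of the cost. In approximation theory, (3) is the degree-one case of M. Riesz's interpolation formula [12]. The step (8) is the standard way to pass from that formula to Bernstein's inequality in an integral norm [13]. For uniform angles one could also obtain (6) from Fourier series and Parseval's identity, which Napp [14] applied to barren plateaus.

The closest later work that we know of is that of Huang and Wang [6]. Their Lemma 3.4 uses the Cauchy–Schwarz inequality to bound the variance of a weighted sum of shifted costs, and they apply it to the Hessian under a concentration hypothesis on the cost. Their argument, run on $\partial_iC$ and combined with an all-orders expansion from Ref. [5] or [10], would also give (9). That route needs the expansion, the total size of its weights, and a double sum of covariances. The proof above uses none of them.

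## Appendix: The role of shift invariance

This appendix is not needed for the proofs above. It shows why an assumption such as (4) is required, and what remains true without it.

Take the cost (12) and let $\boldsymbol\theta=\boldsymbol 0$ with probability one. Then $\partial_iC$ has mean and variance zero, while $H_{ii}=-1$. Hence both (1) and (9) fail for this distribution.

For an arbitrary distribution, the inequality in (8) still holds, and only the last equality is lost. Evaluating it at $\boldsymbol\theta+\boldsymbol s$, for a fixed vector $\boldsymbol s$, gives

$$
\big\langle[\partial_jf(\boldsymbol\theta+\boldsymbol s)]^2\big\rangle\leq\max_\pm\big\langle [f(\boldsymbol\theta+\boldsymbol s\pm\tfrac\pi2\boldsymbol e_j)]^2\big\rangle.
$$

Using this in place of (6) in the proof of Proposition 2, we obtain

$$
\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\leq\frac1{c^2}\max_{\boldsymbol s}\big\langle[\partial_iC(\boldsymbol\theta+\boldsymbol s)]^2\big\rangle,
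$$

where $\boldsymbol s$ ranges over the vectors $\frac\pi2(\pm\boldsymbol e_{\alpha_1}\pm\dots\pm\boldsymbol e_{\alpha_k})$. Modulo $2\pi$, these are exactly the shifts under which Ref. [5] takes averages to be invariant when treating the tuple $\boldsymbol\alpha$. So even for a single fixed derivative, (9) requires no more invariance than the original proof of (1).
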